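# Unverifiable Appraisals of Correlated Objects from a Single Agent

Claude

*Autonomous unpublished manuscript*

**Tight Limits for Gaussian Values**

## Abstract

A principal can make a lone expert appraise an object honestly, with no verification, by sometimes selling it to him. Segal-Halevi, Alkoby, Sharbaf and Sarne showed that this works when the appraisal costs less than $E[(v-E[v])^+]$. We determine how far the method extends to $n$ correlated objects, where the expert can appraise some and guess the rest. We assume jointly Gaussian values and a risk-neutral agent who commits to the mechanism before appraising.

Apart from ties, all values can be elicited exactly when $\sum_i|\rho_{ij}|c_i<\theta_j$ for every object $j$. Here $c_i$ are the costs, $\rho_{ij}$ are the partial correlations, and $\theta_j$ is the single-object threshold given the other values. This condition can shrink the admissible cost by a factor arbitrarily close to $n$.

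The dependence on $n$ disappears if some objects may be skipped. Suppose that costs are at most $c$ and each value has standard deviation at least $\sigma\ge 12c$ given the others. Then the smallest expected fraction of skipped objects that can be guaranteed is $\exp(-\sigma^2/(32c^2))$, up to factors polynomial in $\sigma/c$. Both lower bounds hold for all randomized, multi-round mechanisms.

**Keywords:** information elicitation; principal-agent; correlated values; lower bounds

## 1 Introduction

Suppose you hold a collection of assets and need to know what each one is worth. For example: (a) You must divide the paintings of one artist among several heirs. (b) You are a government about to lease adjacent oil plots. (c) You are a lender who has taken over several houses in one town. Only one expert can do the appraisals, each appraisal costs him effort, and you cannot check his work.

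For one object, Segal-Halevi, Alkoby, Sharbaf and Sarne [1] solved this problem by letting the expert's report determine whether he buys the object. Their mechanism works when the cost is below $E[(v-E[v])^+]$, and its expense is arbitrarily close to that cost. They conjectured that no mechanism tolerates a higher cost, and asked what happens when the expert can also obtain inaccurate estimates.

In a collection, such estimates arise by themselves. An expert who has drilled in one plot already knows roughly what the next one holds. To reward him for drilling again, the principal must compare his second report with a prediction made from the first. But then he can profit by distorting the first report. Our aim is to

> *find the limits of paying for unverifiable appraisals with the objects themselves, when appraising one object helps to guess the others.*

We study Gaussian values and a risk-neutral agent who commits before appraising. Our first result is an exact condition, ties aside, for eliciting all the values. Each object must carry its own appraisal cost, plus a share of every other object's cost. That share is the absolute partial correlation between the two. Under this condition, a simple mechanism is truthful at an expense arbitrarily close to the total cost. When the condition is violated, no mechanism succeeds (Section 3).

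With many objects the condition can be demanding, so we next let the agent skip a few. We give a mechanism in which the expected fraction skipped is exponentially small in $(\sigma/c)^2$, for any number of objects and any correlations. Here $c$ bounds the costs from above, and $\sigma\ge12c$ bounds the conditional standard deviations from below. An explicit prior shows that even the constant in the exponent cannot be improved (Section 4).

We then consider restrictions on what may be sold, agents who may walk away, and bounded values (Section 5). Section 6 reviews earlier work, and Section 7 lists open questions.

## 2 The Model

A *principal* owns $n$ objects with values $v=(v_1,\dots,v_n)$. Values are additive, and are the same for her and for a single risk-neutral *agent*. Both know the prior. The agent can *appraise* object $i$, learning $v_i$ at a commonly known cost $c_i>0$. Appraisals are private. He may make them at any time after agreeing to take part, and may choose each one in light of earlier results.

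A *mechanism* is any protocol of messages and lotteries that ends with a payment and a transfer of some objects to the agent. The principal has no information about $v$ except his messages. The agent takes part if his expected utility is nonnegative, and is then bound by the outcome. We assume that he has an optimal strategy with finite expected utility.

Let $K$ be the random set of objects that he never appraises. The *shortfall* is $E|K|$. All our bounds on the shortfall hold for every optimal strategy. A mechanism is *truthful* if every optimal strategy almost surely appraises all objects and reports their values. The principal's *loss* is the expected value of the transferred objects minus the expected payment.

A *plan* is a way of playing the protocol without appraising anything. A plan $\pi$ determines transfer probabilities $x(\pi)\in[0,1]^n$ and an expected payment $t(\pi)$. The mechanism's *utility function* is
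$$U(y)=\sup_\pi\,\{x(\pi)\cdot y-t(\pi)\}.$$
It is convex, and its slope along each coordinate lies in $[0,1]$. Hence it is 1-Lipschitz in the $\ell_1$ norm $|\cdot|_1$.

Write $v^i$ for $v$ with its $i$-th coordinate replaced by $E[v_i\mid v_{-i}]$. The next lemma is our only tool for handling arbitrary protocols.

**Lemma 1.** *For any prior with a finite mean, any mechanism, any $i$, and any event $F$ determined by $v_{-i}$,*
$$E\sum_{k\in K}c_k\ \ge\ E\big[\mathbf 1_F\,(c_i-U(v)+U(v^i))\big].$$

*Proof.* Once $v$ and the agent's private coins are fixed, his strategy becomes a plan. So his optimal utility is at most $E\,U(v)-\sum_kc_k+E\sum_{k\in K}c_k$.

He could instead appraise all objects except $i$ at the outset, appraise $i$ unless $F$ occurs, and then follow a nearly optimal plan for his posterior mean. (By the Lipschitz property, countably many plans suffice.) This earns arbitrarily close to
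$$E[\mathbf 1_{F^c}U(v)+\mathbf 1_F U(v^i)]-\sum_kc_k+c_i\Pr[F].$$
Comparing the two expressions gives the claim. ∎

For $n=1$ we have $U(v)-U(E[v])\le(v-E[v])^+$. Thus no mechanism induces appraisal with certainty when $c>E[(v-E[v])^+]$. Ties aside, this is the impossibility conjectured in [1].

**Gaussian notation.** Unless stated otherwise, $v$ is Gaussian with a positive definite inverse covariance matrix $\Lambda$. We measure values and bids from their prior means, and charge the prior mean for every transferred object. So we may assume $E[v]=0$. Define
$$\sigma_i=\Lambda_{ii}^{-1/2},\qquad \beta_{ij}=\frac{\Lambda_{ij}}{\Lambda_{ii}},\qquad r_i(y)=\sum_j\beta_{ij}y_j,\qquad \theta_i=\frac{\sigma_i}{\sqrt{2\pi}}.$$
The *residual* $r_i(v)=v_i-E[v_i\mid v_{-i}]$ has law $N(0,\sigma_i^2)$ and is independent of $v_{-i}$. Thus $\theta_i=E[r_i(v)^+]$ is the threshold of [1] for object $i$ when the other values are known.

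The *partial correlations* are $\rho_{ij}=-\Lambda_{ij}\sigma_i\sigma_j$ for $i\ne j$, and we put $\rho_{ii}=1$. Note that $|\beta_{ij}|/\theta_i=|\rho_{ij}|/\theta_j$.

Throughout, $e_i$ is the $i$-th unit vector, and $Z$ is a standard normal variable with density $\varphi$ and cdf $\Phi$. We write $\Delta_dU(y)=U(y+d)+U(y-d)-2U(y)$. A convex function $g$ on $\mathbb R$ has a measure $\nu$ as its second derivative, and
$$\Delta_sg(t)=\int(|s|-|t'-t|)^+\,d\nu(t'). \tag{1}$$

To break ties we use a *random-price sale* [1, 2]: object $j$ is sold at a price drawn from $\Phi$ if the bid $b_j$ exceeds that price. With posterior mean $y_j$, the unique best bid is $y_j$. It yields the convex utility $\widehat\Phi(y_j)=E[(y_j-Z)^+]$.

## 3 Eliciting All the Values

Our first mechanism lets the agent bet on the sign of each residual. If he says that object $i$ is worth more than his other reports predict, he may have to buy it. If he says that it is worth less, he may have to buy the objects whose high values would raise the prediction. This second obligation removes the gain from distorting their reports.

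> **Mechanism 1.** Parameters: $p_1,\dots,p_n,\epsilon>0$, with $q_j:=\sum_ip_i|\beta_{ij}|\le1-\epsilon$ for all $j$.
>
> 1. The agent bids a vector $b$. Let $s_i=1$ if $r_i(b)\ge0$, and $s_i=-1$ otherwise.
> 2. For each object $j$, one of the following happens:
>    - With probability $\sum_ip_i(s_i\beta_{ij})^+$, the agent buys it at its prior mean.
>    - With probability $\epsilon$, it goes to the random-price sale.
>    - Otherwise the principal keeps it.

Define the *load* on object $j$ as
$$\ell_j=c_j+\sum_{i\ne j}|\rho_{ij}|\,c_i .$$

**Theorem 1.** *Let the prior be Gaussian.*

*(a) If $\ell_j<\theta_j$ for every $j$, then Mechanism 1 can be made truthful with a loss arbitrarily close to $\sum_ic_i$.*

*(b) If $\ell_j>\theta_j$ for some $j$, then every mechanism has shortfall at least $\delta$, where $\delta>0$ depends only on the prior and the costs.*

We first show what the condition means when all costs equal $c$ and all $\sigma_i$ equal $\sigma$, so that all $\theta_i$ have a common value $\theta$.

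**Example 1.** For two objects the condition is $c<\theta/(1+|\rho_{12}|)$, so $c\le\theta/2$ always suffices.

In contrast, run the mechanism of [1] separately on each object, with any price distributions. Let $D$ be the maximum density of $E[v_2\mid v_1]$. By (1), appraising object 2 after object 1 gains at most $D\sigma^2/2$ on average. Lemma 1 then gives shortfall at least $1-D\sigma^2/(2c)$. This tends to 1 as $|\rho_{12}|\to1$ with $\sigma$ fixed, however small $c$ is.

**Example 2.** Let each value be a common factor plus independent, identically distributed noise. Then $0\le\rho_{ij}<1/(n-1)$ for $i\ne j$. So $c\le\theta/2$ suffices for any number of objects.

**Example 3.** Let $\Lambda=\sigma^{-2}((1-\lambda)\mathbf 1\mathbf 1^\top+\lambda I)$ with $\lambda\in(0,1)$, so that the total value is known much better than its parts when $\lambda$ is small. As $\lambda\to0$, the threshold on $c$ falls to $\theta/n$. This is the worst case, since $|\rho_{ij}|\le1$.

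*Proof of Theorem 1(a).* For $p_i=c_i/\theta_i$ we have $q_j=\ell_j/\theta_j<1$. So we can take each $p_i$ slightly above $c_i/\theta_i$, and $\epsilon$ small.

At posterior mean $y$, the purchases at prior means are worth $\frac12q\cdot y+\frac12\sum_ip_is_ir_i(y)$. The bid $b=y$ maximizes this, and uniquely maximizes the utility from the random-price sales. Hence it is the unique best bid, and
$$U(y)=\tfrac12\,q\cdot y+\tfrac12\sum_ip_i|r_i(y)|+\epsilon\sum_j\widehat\Phi(y_j).$$

Suppose the agent is about to stop with a nonempty set $K$ unappraised and posterior mean $m$. His posterior is the prior conditioned on the values he has seen. For $i\in K$, it still gives $r_i(v)$ the law $N(0,\sigma_i^2)$, and $r_i(m)=0$. Completing the appraisals therefore raises the term $\frac12p_i|r_i|$ by $p_i\theta_i$ in expectation. By Jensen's inequality, no other term falls in expectation. His net gain is at least
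$$\sum_{i\in K}(p_i\theta_i-c_i)>0. \tag{2}$$
So the mechanism is truthful. The loss is $E\,U(v)=\sum_ip_i\theta_i+O(\epsilon)$. It exceeds $\sum_ic_i$, so the agent takes part, and it can be made arbitrarily close to $\sum_ic_i$. ∎

For part (b), let $H_i=\{y:r_i(y)=0\}$ and
$$J_i(y)=E\,U(y+\sigma_iZe_i)-U(y).$$
An agent who knows all values but the $i$-th has his posterior mean on $H_i$, and $J_i$ is his gain from the last appraisal.

Intuitively, $U$ must bend across every $H_i$, everywhere along it. A typical distant line crosses these hyperplanes at widely separated points, so the bends add up. Yet the slope of $U$ along the line is bounded. The next lemma makes this precise: seen from afar, $U$ must contain the bets of Mechanism 1.

**Lemma 2.** *Let $U$ be convex with coordinate slopes in $[0,1]$. Suppose $J_i\ge c_i$ on $H_i$ for every $i$. Define*
$$h(y)=\lim_{L\to\infty}\frac{U(Ly)}L,\qquad \Psi(y)=\frac12\sum_i\frac{c_i}{\theta_i}|r_i(y)|.$$
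*Then $h-\Psi$ is convex.*

*Proof.* The limit $h$ exists by convexity, and is Lipschitz and positively homogeneous. Fix a direction $d\neq0$. Let $X$ be any nondegenerate Gaussian vector independent of $Z$.

For $L>0$, let $\nu$ be the second derivative of $t\mapsto U(LX+td)$. Its total mass is at most $|d|_1$. Below, $i$ ranges over the indices with $r_i(d)\ne0$. The line meets $H_i$ at
$$Y_i=L(X+T_id),\qquad T_i=-r_i(X)/r_i(d).$$

*One crossing.* The vector $u_i=e_i-d/r_i(d)$ lies in $H_i$. Put $\zeta_i=2\sigma_iZ/r_i(d)$. Then $\sigma_iZe_i$ is the midpoint of $\zeta_id$ and $2\sigma_iZu_i$. Since a second difference of $U$ is convex in its step,
$$2c_i\le E_Z\,\Delta_{\sigma_iZe_i}U(Y_i)\le\tfrac12E_Z\,\Delta_{\zeta_id}U(Y_i)+\tfrac12E_Z\,\Delta_{2\sigma_iZu_i}U(Y_i).$$
Call the last term $\varepsilon_i\ge0$, and let $I_i=[LT_i-|\zeta_i|,\,LT_i+|\zeta_i|]$. By (1),
$$2c_i\le\frac{\sigma_i}{|r_i(d)|}\,E_Z\big[|Z|\,\nu(I_i)\big]+\varepsilon_i. \tag{3}$$

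*The error vanishes.* Fix $u\in H_i$ and put $\psi(X)=U(Y_i+u)-U(Y_i)$, so that $|\psi|\le|u|_1$. Replacing $X$ by $X-u/L$ replaces $Y_i$ by $Y_i-u$. Hence
$$E\,\Delta_uU(Y_i)=E[\psi(X)-\psi(X-u/L)]\le2|u|_1\,d_{TV}(X,X-u/L)\to0$$
as $L\to\infty$, where $d_{TV}$ is total variation distance. Dominated convergence over $Z$ gives $E\,\varepsilon_i\to0$.

*Adding the crossings.* Let $\tau(t)=(1-|t|)^+$. Multiply (3) by $|r_i(d)|\tau(T_i)/\sigma_i$, sum over $i$, and take expectations:
$$\sum_i\frac{2c_i}{\sigma_i}|r_i(d)|\,E\,\tau(T_i)\le E\Big[|Z|\sum_i\tau(T_i)\nu(I_i)\Big]+o(1). \tag{4}$$
The forms $r_i$ are linearly independent, so the $T_i$ are almost surely distinct. For almost every $(X,Z)$, the intervals $I_i$ are therefore disjoint once $L$ is large. On $I_i$, the function $\tau(t/L)$ is within $|\zeta_i|/L$ of $\tau(T_i)$. Using (1) again,
$$\sum_i\tau(T_i)\nu(I_i)\le\int\tau(t/L)\,d\nu(t)+o(1)=\frac{\Delta_{Ld}U(LX)}{L}+o(1)\to\Delta_dh(X).$$
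The left side is always at most $n|d|_1$, so the reverse Fatou lemma applies in (4). Since $E|Z|=2\theta_i/\sigma_i$, we obtain
$$E\sum_i\frac{c_i}{\theta_i}|r_i(d)|\,\tau(T_i)\le E\,\Delta_dh(X).$$
The sum on the left equals $\Delta_d\Psi(X)$. Letting $X$ concentrate at a point $y$ gives $\Delta_d(h-\Psi)(y)\ge0$. A continuous midpoint-convex function is convex. ∎

*Proof of Theorem 1(b).* Define
$$\Gamma(U)=\max_iE\big[(c_i-J_i(v^i))^+\big].$$
Lemma 1, with $F=\{J_i(v^i)<c_i\}$, gives $E\sum_{k\in K}c_k\ge\Gamma(U)$.

Suppose $\Gamma(U)=0$. Each $J_i$ is continuous and $v^i$ has full support in $H_i$, so Lemma 2 applies. The slope bounds give $h(e_j)\le1$ and $h(-e_j)\le0$. Hence
$$\ell_j/\theta_j=\Delta_{e_j}\Psi(0)\le\Delta_{e_j}h(0)\le1$$
for every $j$, contrary to the assumption. So $\Gamma(U)>0$ for every convex $U$ with coordinate slopes in $[0,1]$.

Normalized by $U(0)=0$, these functions form a compact set under locally uniform convergence, by Arzelà–Ascoli. The functional $\Gamma$ is continuous on this set by dominated convergence. It therefore has a positive minimum. Dividing that minimum by $\max_kc_k$ gives $\delta$. ∎

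## 4 Minimizing the Number of Skipped Objects

A principal who fails the condition of Theorem 1 will want the shortfall to be small. The next mechanism replaces the bets by a quadratic reward that pays the same expected amount for every appraisal. That reward would need unbounded quantities of the objects, so we cap the bids.

Write $\|y\|^2=y^\top\Lambda y$. Distances written $\operatorname{dist}$ are measured in this norm.

> **Mechanism 2.** Parameters: $\kappa>0$ and $\epsilon\in(0,1)$. Let $A=\{y:|(\Lambda y)_j|\le1/(4\kappa)\text{ for all }j\}$.
>
> 1. The agent bids $b$. Let $\bar b$ be the point of $A$ closest to $b$ in $\|\cdot\|$.
> 2. With probability $1-\epsilon$, he pays $\kappa\|\bar b\|^2$, and buys each object $j$ at its prior mean with probability $\frac12+2\kappa(\Lambda\bar b)_j$.
> 3. With probability $\epsilon$, all objects go to the random-price sale instead.

**Theorem 2.** *Fix $\sigma,c>0$ with $R:=\sigma/(4c)\ge3$.*

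*(a) Take any $n$, any Gaussian prior with all $\sigma_i\ge\sigma$, and any costs $c_i\le c$. With suitable parameters, the agent in Mechanism 2 bids his posterior mean, and*
$$E|K|/n\ \le\ 17R^2e^{-R^2/2}.$$

*(b) There is a Gaussian prior on $n\le6R^2$ objects, with all $\sigma_i=\sigma$, for which every mechanism satisfies*
$$E|K|/n\ \ge\ \tfrac1{150}R^{-5}e^{-R^2/2}$$
*when all costs equal $c$.*

**Example 4.** Suppose each appraisal costs at most $\sigma/20$. Then fewer than 0.2% of the objects are skipped in expectation, whatever their number and correlations. Still, no positive cost is small enough to guarantee zero shortfall for all such priors.

Part (a) uses two classical inequalities.

- *Šidák [4].* A centered Gaussian vector $X$ satisfies $\Pr[\,|X_j|\le t_j\ \forall j\,]\ge\prod_j\Pr[\,|X_j|\le t_j]$.
- *Talagrand [5].* A standard Gaussian vector $X$ can be coupled with a vector $Y$ of any given law so that $E|X-Y|_2^2\le2\,\mathrm{KL}(Y\,\|\,X)$.

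*Proof of Theorem 2(a).* Take $\epsilon=R^{-2}$ and $\kappa=c/(1-\epsilon)^2$. Put $\kappa'=(1-\epsilon)\kappa$, so that $\kappa'-c=\epsilon\kappa'$.

At posterior mean $y$, step 2 is worth $\frac12\sum_jy_j+\kappa(\|y\|^2-\|y-\bar b\|^2)$. This is maximized by $b=y$, and step 3 makes $y$ the unique best bid.

Consider any strategy, with final posterior mean $m$. Given the agent's observations, $v-m$ vanishes outside $K$ and has covariance $(\Lambda_{KK})^{-1}$ on $K$. Thus $E\|v-m\|^2=E|K|$, and so $E\|m\|^2=n-E|K|$.

Let $Q=\epsilon\sum_jE\,\widehat\Phi(v_j)-\sum_ic_i$. By Jensen's inequality, the strategy earns at most
$$\kappa'(n-E|K|)+Q+c\,E|K|.$$
Appraising everything earns $\kappa'(n-E\operatorname{dist}(v,A)^2)+Q$. An optimal strategy earns at least that much, so
$$E|K|\le R^2\,E\operatorname{dist}(v,A)^2. \tag{5}$$

The variable $(\Lambda v)_j$ has variance $\sigma_j^{-2}$. So $v$ violates each constraint of $A$ with probability at most
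$$\Pr\big[|Z|>R(1-\epsilon)^2\big]\le e^{-R^2(1-4\epsilon)/2}=e^{2-R^2/2}=:\eta<0.083 .$$
Šidák's inequality gives $\Pr[v\in A]\ge(1-\eta)^n$. Now apply Talagrand's inequality to $\Lambda^{1/2}v$ and its conditional law given $v\in A$:
$$E\operatorname{dist}(v,A)^2\le2\ln\frac1{\Pr[v\in A]}\le2.2\,n\eta.$$
Together with (5) and $2.2e^2<17$, this proves the bound. ∎

Bidding zero without appraising gives the agent nonnegative utility, so he takes part. An entry fee equal to his expected utility leaves his strategy unchanged and reduces the loss to at most $\sum_ic_i$.

For part (b) we build a prior in which the residuals are nearly projections of a single vector $w$ in the plane. Skipping an appraisal replaces $w$ by its projection on a line through the origin. At distance $t$ from the origin, this shortens $w$ by about $1/(2t)$. Averaged over directions, utility grows at rate at most $1/2$ along rays. So an appraisal is worth about $1/(4t)$ at best, which is less than $c$ once $t>R$.

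*Proof of Theorem 2(b).* Rescale so that $\sigma=1$ and $c=1/(4R)$. Let $n$ be the least even integer that is at least $5R^2$, so $n\le6R^2$. For integers $k$, put $a_k=(\cos(\pi k/n),\sin(\pi k/n))$.

Let $M$ be the $2\times n$ matrix with columns $a_1,\dots,a_n$, and let $B=\frac2nM^\top$. Then $MB=I$. For small $\lambda>0$, take
$$\Lambda=(1-\lambda)M^\top M+\lambda I.$$
Its diagonal entries are 1, so every $\sigma_i=1$. Below, $o(1)$ refers to $\lambda\to0$ with $R$ fixed, and is uniform over all mechanisms.

Diagonalizing $\Lambda$ gives $v=\alpha Bw+\xi$. Here $w\sim N(0,I_2)$, the vector $\xi$ is an independent centered Gaussian on $\ker M$ with variance $1/\lambda$ in each direction, and
$$\alpha=\big(1-\lambda+2\lambda/n\big)^{-1/2}\to1.$$
Since $E|\lambda\xi|_1\to0$, we have $r_i(v)=(\Lambda v)_i=a_i\cdot w+o(1)$ in $L^1$.

The vector $a_{i+n/2}$ is orthogonal to $a_i$, and $w=Mv/\alpha$. So the event
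$$F_i=\{R+1/R\le|a_{i+n/2}\cdot w|\le R+2/R\}$$
is determined by $v_{-i}$. Its probability $P$ does not depend on $i$, and
$$P\ge\tfrac2R\,\varphi(R+2/R)\ge e^{-R^2/2}/(12R).$$
Put $G_i=E[\mathbf 1_{F_i}(U(v)-U(v^i))]$. By Lemma 1,
$$c\,E|K|\ge cP-\frac1n\sum_iG_i. \tag{6}$$

*Step 1: reduction to the plane.* The map $v\mapsto-v$ preserves the prior and every $F_i$. So replacing $U(y)$ by $(U(y)+U(-y))/2$ does not change any $G_i$. We may thus assume that $U$ is even and convex, with coordinate slopes in $[-\frac12,\frac12]$. The function $\bar U(y)=E[U(\xi+y)-U(\xi)]$ has the same properties.

For $z\in\ker M$ we have $d_{TV}(\xi,\xi+z)\le\sqrt\lambda\,|z|_1/2$. Applying this to the bounded function $U(\cdot+y)-U(\cdot)$ gives
$$|\bar U(y+z)-\bar U(z)-\bar U(y)|\le\sqrt\lambda\,|y|_1|z|_1.$$
Taking $y=-z$ and using evenness gives $|\bar U(z)|\le\sqrt\lambda\,|z|_1^2$.

Define the even convex function $V(w)=\bar U(Bw)$. Taking $z=BMy-y$ in these two bounds yields
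$$|\bar U(y)-V(My)|\le C\sqrt\lambda\,|y|_1^2, \tag{7}$$
where $C$ depends only on $n$. Since $U$ is Lipschitz, $v^i=v-r_i(v)e_i$ and $Me_i=a_i$, averaging over $\xi$ gives
$$G_i=E\big[\mathbf 1_{F_i}\big(V(w)-V(w-(a_i\cdot w)a_i)\big)\big]+o(1).$$
Applying (7) at multiples of $e_k$ also gives, for $1\le k\le n$ and $0\le t\le t'$,
$$V(t'a_k)-V(ta_k)\le(t'-t)/2+2C\sqrt\lambda\,t'^2. \tag{8}$$

*Step 2: averaging over directions.* Let $O$ be the rotation by $\pi/n$, and let $W(w)=\frac1n\sum_{k=1}^nV(O^kw)$. The function $W$ is convex. It is invariant under $O$, because $O^n=-I$ and $V$ is even. Hence $\omega(t):=W(ta_k)$ is the same for every integer $k$, and it satisfies the bound (8).

Let $Z,T$ be independent standard normals, and let $F=\{R+1/R\le|T|\le R+2/R\}$. Expressing $w$ in the basis $a_i,a_{i+n/2}$ gives
$$\frac1n\sum_iG_i=E\big[\mathbf 1_F\big(W(Z,T)-\omega(|T|)\big)\big]+o(1).$$

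The regular $2n$-gon with vertices $ta_k$ contains the disc of radius $t\cos(\pi/2n)$. By convexity,
$$W(Z,T)\le\omega\big(\sqrt{Z^2+T^2}\,\sec(\pi/2n)\big).$$
We have $\sec(\pi/2n)\le1+2.5/n^2$ and $E\sqrt{Z^2+t^2}\le t+1/(2t)$. By (8), the expected gain given $|T|=t$ is therefore at most
$$\frac1{4t}+\frac{1.25}{n^2}\Big(t+\frac1{2t}\Big)+o(1),$$
uniformly on $F$.

On $F$, the first term is at most $cR^2/(R^2+1)\le c(1-0.9/R^2)$. The second is at most $1.6R/n^2\le0.3c/R^2$. Substituting in (6),
$$E|K|\ge\frac{0.6P}{R^2}-o(1)\ge\frac{e^{-R^2/2}}{20R^3}-o(1).$$
For small enough $\lambda$, this is at least $e^{-R^2/2}/(25R^3)$ for every mechanism. Dividing by $n\le6R^2$ completes the proof. ∎

## 5 Variants and Extensions

### 5.1 Restrictions on what may be sold

The principal may be willing to part only with certain bundles, such as single objects. Let $\mathcal X$ be the convex hull of their indicator vectors. Write $\beta_i=(\beta_{i1},\dots,\beta_{in})$, and consider the sum of segments
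$$\mathcal Z=\sum_i\frac{c_i}{2\theta_i}[-\beta_i,\beta_i].$$

**Proposition 3.** *For a Gaussian prior, zero shortfall is possible only if a translate of $\mathcal Z$ lies in $\mathcal X$. If a translate lies in the interior of $\mathcal X$, there is a truthful mechanism.*

*Proof.* Zero shortfall gives $\Gamma(U)=0$, so Lemma 2 applies. The function $h-\Psi$ is convex and positively homogeneous, so it dominates some linear function $a\cdot y$. Hence
$$a\cdot y+\Psi(y)\le h(y)\le\max_{x\in\mathcal X}x\cdot y\qquad\text{for all }y.$$
Since $\Psi$ is the support function of $\mathcal Z$, this means $a+\mathcal Z\subseteq\mathcal X$.

Conversely, suppose $a+\mathcal Z$ lies in the interior. Take $p_i$ slightly above $c_i/\theta_i$ and $\epsilon$ small. With $s_i$ as in Mechanism 1, use the transfer probabilities
$$a+\tfrac12\sum_ip_is_i\beta_i+\epsilon\,(\Phi(b_j))_j\in\mathcal X,$$
and charge $\epsilon\sum_j\int_{-\infty}^{b_j}t\varphi(t)\,dt$. The agent's utility differs from that of Mechanism 1 only in its linear term, so the same proof applies. ∎

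### 5.2 An agent who may walk away

In [1], an informed agent never buys at a price above the object's value. Our mechanisms need his advance commitment. Under positive partial correlation, zero shortfall cannot be achieved without it.

**Proposition 4.** *Let the prior be Gaussian, with $\rho_{ij}>0$ for some $i\ne j$. If the agent may leave with no transfer or payment after appraising, then every mechanism has positive shortfall, however small the positive costs are.*

*Proof.* The option to leave gives $U\ge0$, so $h\ge0$. Since $U$ is nondecreasing, $h=0$ on the negative orthant. If the shortfall were zero, Lemma 2 would make $-\Psi$ convex there. Every convex term $|r_k|$ of $\Psi$ would then be affine there. But $\beta_{ii}>0>\beta_{ij}$, so $r_i$ changes sign inside that orthant. ∎

This argument uses the unbounded support of the prior.

### 5.3 Bounded values

The dichotomy of Theorem 1 does not depend on negative or unbounded values. Condition the Gaussian prior on every value lying within $N$ of its mean. If the means are at least $N$, all values are then nonnegative.

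**Proposition 5.** *Under the condition of Theorem 1(a), the shortfall of Mechanism 1 for the conditioned prior tends to zero as $N\to\infty$. Under the condition of Theorem 1(b), there is a $\delta'>0$ such that every mechanism has shortfall at least $\delta'$ for all large $N$.*

*Proof.* Let $f$ and $f_N$ be the two densities. Then $\gamma_N=\int(1+|v|_1)\,|f-f_N|\,dv\to0$.

In Mechanism 1, the utility of any strategy given $v$ is $O(1+|v|_1)$ in absolute value. So an optimal strategy for $f_N$, extended arbitrarily outside the box, is within $O(\gamma_N)$ of optimal for $f$. By (2), its shortfall is $O(\gamma_N)$ under $f$, and hence under $f_N$.

For the second claim, let the agent use the deviation from the proof of Theorem 1(b), with $v^i$ and $F$ still computed from $f$. Up to an arbitrarily small error, its advantage over $E\,U(v)-\sum_kc_k$ is the expectation of
$$\mathbf 1_F\big(c_i-U(v)+U(v^i)+x_ir_i(v)\big).$$
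Here $x_i\in[0,1]$ is the transfer probability in his plan, which depends only on $v_{-i}$. For the best $i$, the expectation under $f$ is $\Gamma(U)$. The integrand is bounded by $c_i+2|r_i(v)|$ in absolute value, so the expectation under $f_N$ is at least $\Gamma(U)-O(\gamma_N)$. The claim follows as in Lemma 1, because $\Gamma$ has a positive minimum. ∎

### 5.4 Arbitrary dependence

For Gaussian priors, the admissible cost is linear in the conditional standard deviation. For arbitrary priors on $[0,1]^n$, the worst-case threshold is quadratic, already with two objects.

**Proposition 6.** *Let $0<\sigma<1/2$. Consider priors on $[0,1]^n$ with $\operatorname{Var}(v_i\mid v_{-i})\ge\sigma^2$ almost surely for all $i$.*

*(a) If all costs are below $\sigma^2/2$, then running the mechanism of [1] on each object with a uniform price is truthful.*

*(b) If all costs equal $c>\sigma^2/(2(1-2\sigma))$, then for some such prior with $n=2$, every mechanism has positive shortfall.*

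*Proof.* (a) The unique best bid in $[0,1]^n$ is the posterior mean, and it yields $\sum_jy_j^2/2$. Completing the appraisals gains half the sum of the remaining posterior variances. This is at least $|K|\sigma^2/2$.

(b) Let $\chi$ be a fair bit, $s$ a fair sign, and $m$ uniform on $[\sigma,1-\sigma]$, all independent. For small $\lambda>0$, put
$$v_1=(1-\lambda)\chi+\lambda m,\qquad v_2=m+s\sigma.$$
The value $v_1$ reveals $m$, so $\operatorname{Var}(v_2\mid v_1)=\sigma^2$. Also $\operatorname{Var}(v_1\mid v_2)\ge(1-\lambda)^2/4\ge\sigma^2$.

We have $|v_1-\chi|\le\lambda$, and $m$ has density $1/(1-2\sigma)$. So (1) gives
$$E[U(v_1,v_2)-U(v_1,m)]\le2\lambda+E[U(\chi,m+s\sigma)-U(\chi,m)]\le2\lambda+\frac{\sigma^2}{2(1-2\sigma)}.$$
This is below $c$ for small $\lambda$. Apply Lemma 1 with $i=2$ and $F$ the sure event. ∎

## 6 Related Work

The model, and the idea of paying for an unverifiable appraisal with a chance to buy the object, come from Segal-Halevi et al. [1]. For one object, Mechanism 1 is essentially their optimal mechanism. The random-price sale goes back to Becker, DeGroot and Marschak [2]. Describing a mechanism by a convex utility function is standard; see Rochet [3].

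The closest results for several tasks concern scoring rules, where the truth is eventually observed and the payment is bounded. Li, Hartline, Shan and Wu [6] consider a single effort decision. In one dimension they show that a V-shaped rule at the prior mean is optimal, which parallels our remark after Lemma 1. They also give approximations in higher dimensions.

Hartline, Shan, Li and Wu [7] allow a separate effort for each task, including sequential effort. They obtain constant-factor approximations for *independent* binary tasks. Their truncated scoring rule, like Mechanism 2, caps an ideal reward and relies on concentration. Our problem differs in that the tasks are correlated, nothing is verified, and the supply of each object limits the incentives separately.

The robustness of quadratic rewards is studied in [6] and by Chen and Yu [8]. Proposition 6(a) is an instance of that idea. Whitmeyer and Zhang [9] allow flexible learning, with payments that depend on the realized state.

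Pernoud and Yang [10] study a buyer with correlated elliptical values who chooses one linear signal, facing a seller who maximizes revenue. Crémer and McLean [11] use correlation to check one agent's report against another's. Here one agent controls every report, and correlation makes elicitation harder.

We know of no earlier condition for eliciting correlated costly appraisals from one agent, and no earlier bound on the fraction skipped.

## 7 Discussion and Future Work

For Gaussian values, partial correlations determine how far the single-object guarantee extends. A common factor costs at most a factor of two relative to the conditional threshold, while general dependence can cost a factor approaching $n$. A principal who accepts a small shortfall avoids that factor. Three questions remain.

**The shortfall for a given prior.** The constant $\delta$ in Theorem 1 comes from compactness and may be very small. Theorem 2 determines only the worst case over priors, and only up to polynomial factors. We do not know the optimal shortfall as a function of $\Lambda$.

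**Log-concave values.** Proposition 6 rules out a threshold linear in $\sigma$ for arbitrary priors. Its example is highly irregular, so a dimension-free guarantee may still hold for log-concave priors.

**No commitment.** Proposition 4 rules out zero shortfall under positive partial correlation when the agent may walk away. It does not say how small the shortfall can be in that case.
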